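# Clustered Federated Learning via Adaptive Gradient Sketches

Claude

*Autonomous unpublished manuscript*

## Abstract

Clustered Federated Learning (CFL) must discover which clients share a data distribution before it can pool their gradients. Kim, Kim and de Veciana (2024) proved that gradient-based partitioning contracts towards the optimal models after a burn-in that grows linearly with the number of clients $C$. Their experiments suggest that compressed gradients suffice for clustering, but their theorem does not cover compression. We determine the optimal burn-in for exact clustering, up to logarithmic factors, when each client sends only $\ell$ linear measurements of its gradient per round. The result holds for every $\ell\ge1$, any number $K$ of balanced clusters, and any arrangement of the separated cluster gradients. Our algorithm chooses its measurements adaptively, which can shorten the burn-in by a factor of about $\sqrt{C/\ell}/K$ over every non-adaptive scheme. The matching lower bound covers all interactive linear protocols, with no computational assumption. Without compression, our guarantee improves the burn-in, contraction factor and error of the earlier theorem under weaker assumptions.

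## 1. Introduction

In *Clustered Federated Learning* (CFL), $C$ clients fall into $K$ unknown groups, and a Central Unit (CU) trains one model per group (Sattler et al., 2020; Ghosh et al., 2020). Once the groups are known, training is ordinary stochastic optimization. The cost specific to CFL is the *burn-in*, the number of rounds spent finding the groups.

Kim et al. (2024) proposed CFL-GP, which applies spectral clustering to accumulated gradients and needs no warm start. Their Theorem 1 gives a contraction, with probability $1-\delta$, at rounds

$$t>\frac{\lambda K^2PCv^2}{\delta^2\Delta_g^2\rho b}+KP+1. \tag{1}$$

Here $\lambda$ is a constant, $P$ the clustering period, $b$ the batch size, $v^2$ the total variance of the gradient noise, $\Delta_g$ the gradient gap between clusters, and $\rho$ the smallest cluster fraction.

This bound deteriorates as clients are added, although more clients supply more information. It also concerns full gradients, whereas the experiments of Kim et al. often succeed with a small random subset of coordinates. We therefore ask:

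*"How many rounds are needed to cluster the clients when each sends only $\ell$ numbers per round, and which numbers should it send?"*

We answer this question for linear compression. Let $\sigma^2\le v^2$ be the largest noise variance in a single direction. For balanced clusters and $1\le\ell\le v^2/\sigma^2$, the answer is, up to logarithmic factors,

$$T^\star=1+\frac1{b\Delta_g^2}\left[\sigma^2+v^2\sqrt{\frac K{C\ell}}+\min\left\{\frac{v^2}{\ell},\ \frac{Kv^2}{\sqrt{C\ell}}+\frac{K\sigma^2}{\ell}\right\}\right]. \tag{2}$$

Larger $\ell$ brings no further gain beyond logarithms. Our *main contributions* are the following.

**Algorithm design:** We introduce *CFL-AS* (CFL via Adaptive Sketches). It alternates between finding directions in which clients still disagree and splitting the clients along those directions. It does not need to estimate the whole $K$-dimensional signal subspace, which keeps it optimal even for $\ell=1$.

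**Theoretical analysis:** We prove exact clustering and a contraction with the known-cluster error. We allow sub-Gaussian noise, need no bound on models or gradients, and require a gradient gap at only one point.

**Optimality:** We prove that every term of (2) is necessary. For uncompressed Gaussian data, the corresponding threshold is due to Even et al. (2024). The dependence on $\ell$, in both the upper and the lower bound, is the main new result.

## 2. System Model

Client $c\in[C]$ has an unknown label $z_c\in[K]$, with $K\ge2$, and draws data from $\mathcal D_{z_c}$. The true clusters are $\mathcal S_k^*=\{c:z_c=k\}$. Distribution $\mathcal D_k$ has population loss $F_k:\mathbb R^d\to\mathbb R$ with minimizer $\theta_k^*$. In each round a client draws an independent minibatch $\mathcal X_c$ of size $b$ and computes

$$\nabla f(\mathcal X_c,\theta)=\nabla F_{z_c}(\theta)+e_c(\theta).$$

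**Definition 1** (Sketch protocol). In each round of an *$\ell$-sketch protocol*, the CU contacts clients $1,\dots,C$ in turn. It sends the client a model $\theta$ and a matrix $\mathbf S\in\mathbb R^{\ell\times d}$, and receives $\mathbf S\nabla f(\mathcal X_c,\theta)$. Both choices may be random and may depend on all earlier replies. The protocol is *non-adaptive* if the matrices do not depend on the replies.

A CU that receives full gradients can simulate any $\ell$. The coordinate selection in Appendix E of Kim et al. is a non-adaptive sketch.

**Problem 1** (CFL with a compressed burn-in). *Recover the partition $\{\mathcal S_k^*\}_{k=1}^K$ by an $\ell$-sketch protocol with as few rounds $T_{\rm cl}$ as possible, and then train one model per cluster.*

**Notation:** Fix $\delta\in(0,1)$ and put $\Lambda=\log(eC/\delta)$. The symbol $\lesssim$ hides a universal constant, and $\tilde{\mathcal O}$ also hides a fixed power of $\Lambda$. The letters $\kappa,\kappa_1,\kappa_2$ denote sufficiently large universal constants. For matrices, $\|\cdot\|$ is the operator norm. The *projector of a partition* of $[C]$ is the orthogonal projector onto the vectors that are constant on each cell.

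## 3. Algorithm

CFL-AS first determines the clusters from gradients at a single model $\bar\theta$. It then averages gradients within each cluster.

**Queries.** The CU draws $\Phi\in\mathbb R^{m\times d}$ with independent $\mathcal N(0,1/m)$ entries and works in $\mathbb R^m$. Let $a_k$ be a suitably rescaled copy of $\Phi\nabla F_k(\bar\theta)$, and let $\mathbf A\in\mathbb R^{C\times m}$ have rows $a_{z_c}^\top$.

In a *query of dimension $n$*, the CU chooses a subspace of dimension at most $n$ for each client. It learns the projection onto that subspace of $x_c=a_{z_c}+\zeta_c$, where $\zeta_c$ is fresh noise of unit scale. Appendix B.1.1 implements a query in $\lceil n/\ell\rceil R$ rounds by averaging each measurement $R$ times.

**Parameters.** Set

$$J=\lceil\log_2C\rceil,\quad N=20J^2,\quad \varepsilon=\kappa_1\sqrt\Lambda,\quad D=\kappa_2N\Lambda\varepsilon,\quad r_0=\lceil16D^2\rceil,\quad p=\max\{\ell,r_0\}.$$

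The block size is $r=p$, or $r=r_0$ in the polynomial-time version. The values of $m$ and $R$ are given in Appendix B.1. The routine DENOISE$(\mathcal V)$, specified in Lemma 3, returns for each client a point $y_c$ within $\varepsilon$ of the projection of $a_{z_c}$ onto $\mathcal V$.

> **Algorithm 1** CFL-AS
>
> 1. **Fixed mode:** make two queries of all of $\mathbb R^m$, obtaining $\mathbf X,\mathbf X'\in\mathbb R^{C\times m}$. Choose the partition into $K$ nonempty cells whose projector $\mathbf P$ maximizes $\mathrm{Tr}(\mathbf X^\top\mathbf P\mathbf X')$.
> 2. **Adaptive mode:** run Algorithm 2 independently $\lceil4\Lambda\rceil$ times, and let $\mathcal V$ be the sum of the outputs. Call DENOISE$(\mathcal V)$. Take the connected components of the relation $\|y_c-y_{c'}\|\le2\varepsilon$.
> 3. Start the model of each resulting cell $\mathcal S_k$ at $\bar\theta$.
> 4. **For** $t\ge T_{\rm cl}$, set $\theta_k^{(t+1)}=\theta_k^{(t)}-\frac{\gamma^{(t)}}{|\mathcal S_k|}\sum_{c\in\mathcal S_k}\nabla f(\mathcal X_c^{(t)},\theta_k^{(t)})$.

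> **Algorithm 2** SUBSPACESEARCH
>
> 1. Let $\mathcal V$ be a uniformly random $r$-dimensional subspace of $\mathbb R^m$, and let $\mathcal P=\{[C]\}$. Call SPLIT.
> 2. **Repeat** for $N$ phases:
>    - Draw a standard Gaussian matrix $\mathbf G\in\mathbb R^{m\times r}$.
>    - Compute $\mathbf U=\hat{\mathbf M}_J\cdots\hat{\mathbf M}_1\mathbf G$ by $J$ fresh applications of (4).
>    - Replace $\mathcal V$ by $\mathcal V+\mathrm{range}(\mathbf U)$ and call SPLIT.
> 3. Return $\mathcal V$.

**Splitting.** SPLIT calls DENOISE$(\mathcal V)$ and partitions the points $y_c$ at random into sets of diameter at most $D$, using (T4) of Appendix B. It replaces $\mathcal P$ by the common refinement of $\mathcal P$ and this partition.

**Sketched power iteration.** Let $\Pi$ and $\mathbf P$ be the projectors of $\mathcal V$ and $\mathcal P$. The disagreement that remains within cells and outside $\mathcal V$ is described by

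$$\mathbf B=(I-\mathbf P)\mathbf A(I-\Pi),\qquad \mathbf M=\mathbf B^\top\mathbf B. \tag{3}$$

To multiply $u$ by $\mathbf M$, the CU first makes a query to obtain $w=(I-\mathbf P)\mathbf X'(I-\Pi)u$, where $\mathbf X'$ has the noisy vectors as rows.

It then places a bounded-degree expander on each cell and orients the edges. Since $w$ sums to zero on each cell, it can be written as $w=\sum_{e=(c,c')}f_e(\mathbf 1_c-\mathbf 1_{c'})$. Let $f$ be the least-norm solution, which is linear in $w$. Each edge receives a fresh matrix $\mathbf G_e\in\mathbb R^{p\times m}$ with independent $\mathcal N(0,1/p)$ entries. A second query gives

$$\hat{\mathbf M}u=(I-\Pi)\sum_{e=(c,c')}f_e\,\mathbf G_e^\top\mathbf G_e(x_c-x_{c'}). \tag{4}$$

All $r$ columns share the same two queries, of dimensions $r$ and $\mathcal O(p)$. Only differences within a cell enter (4), so the sketching error does not grow with the size of the gradients.

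## 4. Theoretical Analysis

**Assumption 1** (Cluster sizes). For all $k$, $1\le\rho C\le|\mathcal S_k^*|\le\chi\rho C$. One may always take $\chi=1/\rho$. We call the clusters *balanced* if $\chi=\mathcal O(1)$.

**Assumption 2** (Sub-Gaussian noise). For each $k$ and $\theta$ there is $\Sigma\succeq0$, with $\mathrm{Tr}\,\Sigma\le v^2$ and $\|\Sigma\|\le\sigma^2\le v^2$, such that $\mathbb E\exp\langle u,e_c(\theta)\rangle\le\exp(u^\top\Sigma u/(2b))$ for all $u$ and all $c\in\mathcal S_k^*$.

**Assumption 3** (Gap at one model). For all $j\ne k$, $\|\nabla F_j(\bar\theta)-\nabla F_k(\bar\theta)\|\ge\Delta_g$.

These assumptions follow from those of Kim et al. Their Gaussian noise satisfies Assumption 2 with $\sigma=v$. Their gap condition, read at the first cluster update, is Assumption 3 with $\bar\theta$ the first broadcast model.

### (1) Clustering Performance

Appendix B.1 proves the following lemma.

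**Lemma 1.** *Under Assumptions 1–3, Algorithm 1 recovers the partition exactly, with probability at least $1-\delta/2$, by an $\ell$-sketch protocol with the following number of rounds.*

*(a) In fixed mode,*

$$T_{\rm cl}\lesssim\Big(1+\frac\Lambda\ell\Big)^{3/2}\left[1+\frac{\sigma^2+v^2/\ell}{b\Delta_g^2}\left(\chi\Lambda+\sqrt{\frac{\chi\Lambda\ell}{\rho C}}\right)\right]. \tag{5}$$

*(b) In adaptive mode, if $\ell\le\min\{\rho^2C,\ v^2/\sigma^2\}$,*

$$T_{\rm cl}=\tilde{\mathcal O}\left(1+\frac1{b\Delta_g^2}\left[\sigma^2+\frac{\sigma^2}{\rho\ell}+\frac{v^2}{\rho\sqrt{C\ell}}\right]\right). \tag{6}$$

*The polynomial-time version satisfies (6) with $\sigma^2/(\rho\ell)$ replaced by $\sigma^2/\rho$.*

### (2) Contractive property

Let $\hat\theta_k^{(t)}$ be the model used by a plurality of the clients in $\mathcal S_k^*$. The next two results are proved in Appendix B.2.

**Assumption 4.** Each $F_k$ is $\mu$-strongly convex and $L$-smooth.

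**Theorem 1.** *Suppose Assumptions 1–4 hold. Take $T_{\rm cl}$ from Lemma 1 and $\gamma^{(t)}=2/(\mu+L)$. For any $k$ and any $t\ge T_{\rm cl}$, with probability at least $1-\delta$, every client is correctly clustered and*

$$\|\hat\theta_k^{(t+1)}-\theta_k^*\|\le\sqrt{1-\frac{4\mu L}{(\mu+L)^2}}\;\|\hat\theta_k^{(t)}-\theta_k^*\|+\frac{2\big(v+\sigma\sqrt{2\log(2/\delta)}\big)}{(\mu+L)\sqrt{bC\rho}}. \tag{7}$$

**Remark 1** (Comparison with CFL-GP). With full gradients, we may use $\ell=\lceil\Lambda+v^2/\sigma^2\rceil$ in (5). This gives

$$T_{\rm cl}\lesssim1+\frac1{b\Delta_g^2}\left(\chi\Lambda\sigma^2+\sigma v\sqrt{\frac{\chi\Lambda}{\rho C}}\right)\lesssim1+\frac{\Lambda v^2}{\Delta_g^2\rho b}.$$

Even in the worst case, $\log(eC/\delta)$ replaces the factor $K^2PC/\delta^2$ in (1). The contraction factor of Kim et al. has $3\rho$ where (7) has $4$. Their additive error exceeds $6v/(\delta(\mu+L)\sqrt{bC\rho})$, which is larger than the error in (7) for every $\delta$.

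### (3) Convergence

**Proposition 1.** *Suppose Assumptions 1–4 hold and $\gamma^{(T_{\rm cl}+j)}=2/(\mu j+2L)$. Conditionally on correct clustering, for every $n\ge1$,*

$$\mathbb E\|\hat\theta_k^{(T_{\rm cl}+n)}-\theta_k^*\|^2\le\frac{4L^2\|\bar\theta-\theta_k^*\|^2}{\mu^2n^2}+\frac{4v^2}{\mu^2bC\rho\,n}.$$

### (4) Optimality

Appendix B.3 proves the following lower bound. The hard instances have quadratic losses, Gaussian noise, and the same gradient gap at every model.

**Theorem 2.** *Let $C\ge\kappa K\log K$, $\kappa\log K\le v^2/\sigma^2\le d$, and $1\le\ell\le v^2/\sigma^2$. Suppose an $\ell$-sketch protocol with $T$ rounds recovers the partition with probability at least $0.9$ on every instance satisfying Assumptions 1–4 with $\rho=1/(2K)$ and $\chi=4$. Then, with $\ell'=\ell+\log C$,*

$$b\Delta_g^2\,T\gtrsim\sigma^2+v^2\sqrt{\frac K{C\ell}}+\min\left\{\frac{v^2}{\ell'},\ \frac{Kv^2}{\sqrt{C\ell'}}+\frac{K\sigma^2}\ell\right\}. \tag{8}$$

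*A non-adaptive protocol must also satisfy $b\Delta_g^2T\gtrsim v^2/\ell$. Protocols with larger messages satisfy (8) with $\ell=\lfloor v^2/\sigma^2\rfloor$.*

**Corollary 1.** *In the setting of Theorem 2, the smallest achievable burn-in equals $T^\star$ in (2), up to a power of $\log C$.*

*Proof.* The lower bound is (8). If $\ell\le\rho^2C$, use the better of (5) and (6). Otherwise $Kv^2/\sqrt{C\ell}\gtrsim v^2/\ell$, and (5) suffices. ∎

**Remark 2** (Value of adaptivity). A non-adaptive protocol needs order $v^2/(b\Delta_g^2\ell)$ rounds however many clients there are. The adaptive burn-in keeps decreasing like $C^{-1/2}$ until the terms in $\sigma^2$ dominate. For isotropic noise ($v^2=d\sigma^2$), bounded $K$ and $C\ge d^2$, one number per round is as good as the full gradient, up to logarithms.

**Remark 3** (An unconditional spectral barrier). For $C$ points from $K$ unit-variance Gaussians in $\mathbb R^\ell$, the spectral threshold on the squared separation is $K\sqrt{\ell/C}$. This threshold arises in conjectured barriers for efficient algorithms (Lesieur et al., 2016; Even et al., 2024). With noise variance $v^2/(b\ell T)$, it becomes the term $Kv^2/\sqrt{C\ell}$. Theorem 2 shows that for $\ell'\le C/K^2$ this term binds every sketch protocol, regardless of running time. Our polynomial-time version is optimal up to logarithms whenever $\ell\le\rho^2C$ and $\sqrt{C\ell}\le v^2/\sigma^2$.

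## 5. Conclusion and Discussion

We have strengthened the contraction theorem of Kim et al. and determined, up to logarithms, the burn-in for exact clustering at every sketch size.

The result has several limits. CFL-AS changes the cluster update of CFL-GP and uses known bounds on $v,\sigma,\Delta_g,\rho$ and $\chi$. The power of $\Lambda$ in (6) is large, and we report no experiments. Except in its polynomial-time version, the algorithm uses exhaustive search. The bounds match for balanced clusters and concern linear uplink messages during the burn-in. We do not address nonlinear encoders or downlink constraints.

## A. Related Work

**Clustered Federated Learning.** Ghosh et al. (2020) assign clients by loss and assume a warm start. Werner et al. (2023) threshold gradients and treat nonconvex losses and Byzantine clients. Vardhan et al. (2024) cluster locally trained models. These guarantees, like that of Kim et al. (2024), use full gradients or full models.

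**Gaussian mixtures.** For balanced isotropic mixtures in $\mathbb R^d$, Even et al. (2024) show that exact recovery requires, and is possible at, squared separation of order $\log C+\sqrt{dK\log C/C}$. Our fixed mode adapts this rate to unknown, unequal covariances by using two independent observations. Even (2026) studies mixtures with missing entries. Graf et al. (2025) cluster two groups from adaptive single-feature queries under a total budget.

**Compressive PCA.** Using different sketches for different samples is an idea of Krishnamurthy et al. (2014). The closest adaptive result is that of Saad-Falcon et al. (2026). With two measurements per sample, they obtain the optimal $d^2/C$ scaling for one eigenvector and separate adaptive from non-adaptive sensing. This anticipates the $C^{-1/2}$ dependence in (2). Their setting assumes an eigengap and visits each sample once. Ours has arbitrary centers, repeated interaction with every client, and growing $K$ and $\ell$.

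**Proof techniques.** Splitting along random directions produced by a matrix power, with a Schatten-norm potential, follows Diakonikolas et al. (2022). The power iteration analysis draws on Halko et al. (2011) and Hardt and Price (2014). The covering argument in Lemma 3 follows Steinhardt et al. (2018). In Appendix B.3, Step 2 is the argument of Arias-Castro et al. (2013), and Step 4 uses a truncated second moment in the spirit of Simchowitz et al. (2018).

## B. Technical Results

A vector $\zeta$ is *1-sub-Gaussian* if $\mathbb Ee^{\langle u,\zeta\rangle}\le e^{\|u\|^2/2}$ for all $u$. We use five standard facts.

**(T1)** If $\mathbb Ee^{\langle u,\zeta\rangle}\le e^{u^\top\Sigma u/2}$ for all $u$, then $\|\zeta\|\le\sqrt{\mathrm{Tr}\,\Sigma}+\sqrt{2t\|\Sigma\|}$ with probability at least $1-e^{-t}$ (Hsu et al., 2012).

**(T2)** Let $\mathbf G$ be an $n\times r$ standard Gaussian matrix and let $\mathbf S$ be fixed. Each of the following holds with probability at least $1-e^{-t^2/2}$:

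$$\|\mathbf S\mathbf G\|\le\|\mathbf S\|_F+(\sqrt r+t)\|\mathbf S\|,\qquad \sigma_{\min}(\mathbf G)\ge\sqrt r-\sqrt n-t\quad(n\le r).$$

The projection of a fixed $a\in\mathbb R^m$ onto a uniformly random $r$-dimensional subspace has norm at least $\frac12\sqrt{r/m}\,\|a\|$, except with probability $2e^{-r/\kappa}$ (Halko et al., 2011; Vershynin, 2018).

**(T3)** Independent centered variables $Z_i$ with sub-exponential norms at most $\beta_i$ satisfy $|\sum Z_i|\lesssim\sqrt{t\sum\beta_i^2}+t\max\beta_i$ with probability at least $1-2e^{-t}$ (Vershynin, 2018).

**(T4)** Given $C$ points in a metric space and $D>0$, one can sample in polynomial time a partition into sets of diameter at most $D$ that cuts any fixed set of diameter $h$ with probability $\lesssim(h/D)\log C$ (Bartal, 1996; Fakcharoenphol et al., 2004).

**(T5)** On any number $n\ge2$ of vertices, one can construct in polynomial time a graph with universally bounded degree and Laplacian spectral gap $\gtrsim1$ (Alon, 2021). The least-norm flow in (4) therefore satisfies $\|f\|\lesssim\|w\|$.

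### B.1. Proof of Lemma 1

**Proof Sketch.** We first reduce to a mixture with unit noise and analyze the fixed mode. For the adaptive mode, we show that every phase shrinks $\mathrm{Tr}\,\mathbf M^{2J+1}$ until $\mathbf M$ is small. Two clusters that $\mathcal V$ fails to separate are likely to remain in one cell, where they would keep $\mathbf M$ large.

Below, "w.h.p." means with conditional probability at least $1-e^{-\kappa\Lambda}$ given the past. The constant $\kappa$ can be made as large as needed by enlarging the other constants. The number of such events is bounded by a fixed polynomial in $C$ and $\Lambda$, so they all hold together with probability at least $1-\delta/4$.

#### B.1.1. Reduction to queries

We always have $m\ge\kappa\Lambda$. Let $\Sigma_k$ be the matrix of Assumption 2 at $\bar\theta$. By (T2), w.h.p., $\Phi$ shrinks no difference $\nabla F_j(\bar\theta)-\nabla F_k(\bar\theta)$ by more than a factor $2$, and

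$$\|\Phi\Sigma_k^{1/2}\|^2\le(2\sigma+v/\sqrt m)^2\le5(\sigma^2+v^2/m)\qquad\text{for all }k.$$

Average $\Phi\nabla f(\mathcal X_c,\bar\theta)$ over $R$ rounds and multiply by $\sqrt{bR/(5(\sigma^2+v^2/m))}$. The result is $a_{z_c}$ plus 1-sub-Gaussian noise, where

$$\|a_j-a_k\|^2\ge s:=\frac{bR\Delta_g^2}{20(\sigma^2+v^2/m)}\qquad(j\ne k). \tag{9}$$

In these $R$ rounds, the CU can learn the projection of this average onto any $\ell$-dimensional subspace. For a query of dimension $n$, it divides the requested subspace into $\lceil n/\ell\rceil$ orthogonal pieces and measures each on fresh rounds. The combined noise is again 1-sub-Gaussian. Given the past and the chosen subspaces, it is independent across clients.

#### B.1.2. The fixed mode

**Lemma 2.** *If $s\ge\kappa\big(\chi\Lambda+\sqrt{\chi\Lambda m/(\rho C)}\big)$, the fixed mode returns the true partition w.h.p.*

*Proof.* Write $\mathbf X=\mathbf A+\mathbf E$ and $\mathbf X'=\mathbf A+\mathbf E'$. Let $\mathbf P^*$ be the true projector, $\mathbf P$ a competitor, and $\mathbf H=\mathbf P^*-\mathbf P$. Since $\mathbf P^*\mathbf A=\mathbf A$,

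$$\mathrm{Tr}(\mathbf X^\top\mathbf H\mathbf X')=Q+\langle(I-\mathbf P)\mathbf A,\mathbf E+\mathbf E'\rangle+\langle\mathbf E,\mathbf H\mathbf E'\rangle,\qquad Q=\|(I-\mathbf P)\mathbf A\|_F^2. \tag{10}$$

Choose a plurality label in each cell $S$ of the competitor. Let $h$ count the clients whose label is not that of their cell. Every false partition has $h\ge1$. Put

$$h'=\sum_k\|(I-\mathbf P)\mathbf 1_{\mathcal S_k^*}\|^2=\sum_S\Big(|S|-\sum_k\frac{|S\cap\mathcal S_k^*|^2}{|S|}\Big)\in[h,2h].$$

Writing $Q$ through pairwise distances within cells gives $Q\ge sh'/2\ge sh/2$. Also $\|\mathbf H\|\le1$, and

$$\|\mathbf H\|_F^2=2\,\mathrm{Tr}\big(\mathbf P^*(I-\mathbf P)\big)\le\frac{2h'}{\rho C}\le\frac{4h}{\rho C}.$$

The second term of (10) is at most $-Q/2$ with probability at most $e^{-Q/16}$. For the third term, replacing $\mathbf E$ and then $\mathbf E'$ by standard Gaussian matrices can only increase the moment generating function. Thus, for $|\tau|\le1/2$,

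$$\mathbb Ee^{\tau\langle\mathbf E,\mathbf H\mathbf E'\rangle}\le\det(I-\tau^2\mathbf H^2)^{-m/2}\le e^{\tau^2m\|\mathbf H\|_F^2}.$$

A Chernoff bound at level $sh/4$ shows that (10) is nonpositive with probability at most $2\exp(-c_0h\min\{s,s^2\rho C/m\})$, for a universal $c_0>0$.

It remains to count competitors with a given $h$. Suppose $j$ labels are the plurality of no cell. Then $j\rho C\le h$. Give each other label to one cell in which it is the plurality, and give these $j$ labels to the remaining cells. This labeling differs from the truth on at most $h+j\chi\rho C\le2\chi h$ clients. There are therefore at most $(CK)^{2\chi h}\le e^{4\chi h\Lambda}$ such competitors. A union bound over $h\ge1$ finishes the proof. ∎

Take $m=\max\{\ell,\lceil\kappa\Lambda\rceil\}$ and the least $R$ for which (9) meets the condition of Lemma 2. Then $T_{\rm cl}=2\lceil m/\ell\rceil R$ satisfies (5).

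#### B.1.3. Denoising

**Lemma 3.** *Let $\Pi$ project onto an $n$-dimensional subspace determined by the past. The CU can compute points satisfying $\|y_c-\Pi a_{z_c}\|\le\varepsilon$ for all $c$, w.h.p., in either of two ways:*

*(i) in polynomial time, from $n$ queries of the subspace;*

*(ii) by exhaustive search, from $1+\lceil n/(\rho^2C)\rceil$ such queries.*

*Proof.* For (i), average the queries and apply (T1).

For (ii), first average $\lceil n/(\rho^2C)\rceil$ queries. For a set $S$ of clients, let $\bar x_S$ be the mean of the resulting vectors. Call $S$ *large* if $|S|\ge\rho^2C/4$. Apply (T1) with $t=\kappa|S|\Lambda$ and take a union bound over sets. W.h.p., the noise in $\bar x_S$ has norm at most $\varepsilon_0$ for every large $S$, where $\varepsilon_0$ is a fixed multiple of $\sqrt\Lambda$.

Call $S$ *tight* if $|S|\ge\rho C$ and $\|\bar x_{S'}-\bar x_S\|\le2\varepsilon_0$ for all large $S'\subseteq S$. Every true cluster is tight. Greedily select tight sets, each having at least half its elements outside the earlier ones, until this is impossible. At most $2/\rho$ sets are selected.

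At termination, more than half of each $\mathcal S_k^*$ is covered. Hence $\mathcal S_k^*\cap S$ is large for some selected $S$, and $\|\bar x_S-\Pi a_k\|\le3\varepsilon_0$.

Make one more query, and let $y_c$ be the selected mean nearest to $\Pi x_c$. Let $y$ be a selected mean within $3\varepsilon_0$ of $\Pi a_{z_c}$. W.h.p., the fresh noise is $\lesssim\sqrt\Lambda$ along every line joining two selected means. Therefore

$$\|y_c-y\|^2\le2\langle\Pi x_c-y,\,y_c-y\rangle\lesssim\sqrt\Lambda\,\|y_c-y\|,$$

which gives the claim. ∎

The polynomial-time version uses (i). The version with $r=p$ uses (ii).

#### B.1.4. Accuracy of the sketched power iteration

In adaptive mode, take

$$m=\max\big\{p,\ \min\{\lceil v^2/\sigma^2\rceil,\lfloor\sqrt{Cp}\rfloor\}\big\}.$$

Assume $C\ge r_0$; the other case is treated at the end of B.1.6. Then $r_0\le r\le p\le m\le\sqrt{Cp}\le C$.

After any SPLIT, the difference $a=a_{z_c}-a_{z_{c'}}$ of two clients in one cell satisfies

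$$\|\Pi a\|\le D+2\varepsilon\le2D,\qquad \|a\|\le2\sqrt{m/r}\,\|\Pi a\|\le\sqrt m. \tag{11}$$

The second bound uses (T2) for the initial random subspace, which stays inside $\mathcal V$, and $r\ge16D^2$.

**Lemma 4.** *Let $x,u$ be determined by the past, with $u$ in the span of the columns being multiplied. If (11) holds, then w.h.p.*

$$|\langle x,(\hat{\mathbf M}-\mathbf M)u\rangle|\lesssim\sqrt{m\Lambda/p}\,\big(\|\mathbf B\|+\sqrt C\big)\,\|x\|\,\|u\|.$$

*Proof.* After projecting and rescaling, we may take $x,u$ to be unit vectors orthogonal to $\mathcal V$. Write $\mathbf X'=\mathbf A+\mathbf E'$, so that $w=\mathbf Bu+(I-\mathbf P)\mathbf E'u$. By (T1) and (T5),

$$\|f\|\lesssim\|w\|\lesssim\|\mathbf B\|+\sqrt C.$$

For $e=(c,c')$, put $a_e=a_{z_c}-a_{z_{c'}}$. Since $\sum_ef_ea_e=\mathbf A^\top w$, the error equals

$$\langle\mathbf Bx,\mathbf E'u\rangle+\sum_ef_e\langle x,(\mathbf G_e^\top\mathbf G_e-I)a_e\rangle+\sum_{e=(c,c')}f_e\langle\mathbf G_e^\top\mathbf G_ex,\zeta_c-\zeta_{c'}\rangle.$$

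The first term is $\lesssim\|\mathbf B\|\sqrt\Lambda$ in absolute value.

Given $f$, the second term is a sum of independent centered products of Gaussians, $p$ for each edge. By (11), their sub-exponential norms are $\lesssim|f_e|\sqrt m/p$. As $p\ge\Lambda$, (T3) bounds the sum by $\mathcal O(\|f\|\sqrt{m\Lambda/p})$.

For the third term, (T2) gives $\|\mathbf G_e^\top\mathbf G_ex\|\le\|\mathbf G_e\|\,\|\mathbf G_ex\|\lesssim\sqrt{m/p}$. Condition on the sketches. Because degrees are bounded, this term is sub-Gaussian with variance proxy $\lesssim\|f\|^2m/p$. ∎

Define

$$\lambda=(\mathrm{Tr}\,\mathbf M^{2J})^{1/(2J)},\qquad\lambda_*=\kappa\big(\Lambda^3m\sqrt{C/p}+CD^2/r\big).$$

Consider a phase with $\lambda\ge\lambda_*$. Put $\bar{\mathbf M}=\mathbf M/\lambda$ and $\mathbf W=\bar{\mathbf M}^J$, so $\|\mathbf W\|_F=1$. Rescale $\mathbf U$ by $\lambda^{-J}$, which does not change its range. Since $\|\mathbf B\|^2\le\lambda$ and $m^2/p\le m\sqrt{C/p}$, Lemma 4 gives

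$$|\langle x,(\hat{\mathbf M}/\lambda-\bar{\mathbf M})u\rangle|\le\frac\eta{\sqrt m}\|x\|\|u\|,\qquad\eta=\frac1{48J}. \tag{12}$$

For $0\le i\le J$, let $\nu_i=m^{(1-i/J)/2}$. Then $\nu_J=1$, $\nu_{i-1}\le2\nu_i$, and $\nu_i\nu_j=\sqrt m\,\nu_{i+j}$. Hölder's inequality gives $\|\bar{\mathbf M}^i\|_F\le\nu_i$. Call a vector $u$ *tame* if $\|\bar{\mathbf M}^iu\|\le\nu_i$ for all $0\le i\le J$.

**Lemma 5.** *Let $a$ and $h$ be determined by the past and $\mathbf G$, and suppose $\mathbf Gh$ is tame. Then w.h.p.*

$$\|\mathbf Uh-\mathbf W\mathbf Gh\|\le\tfrac1{12},\qquad|\langle a,\mathbf Uh-\mathbf W\mathbf Gh\rangle|\le\tfrac1{12}\big(\|\mathbf Wa\|+\|a\|/\sqrt m\big).$$

*Proof.* By linearity of (4), $\mathbf Uh=u_J$, where $u_0=\mathbf Gh$, $u_{i+1}=\bar{\mathbf M}u_i+e_i$, and the errors $e_i$ obey (12). Thus

$$u_j-\bar{\mathbf M}^ju_0=\sum_{i<j}\bar{\mathbf M}^{j-1-i}e_i.$$

Applying (12) to each row of $\bar{\mathbf M}^k$ gives $\|\bar{\mathbf M}^ke_i\|\le\eta\nu_k\|u_i\|/\sqrt m$. If $\|u_i\|\le2\nu_i$ for all $i<j$, then

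$$\|u_j-\bar{\mathbf M}^ju_0\|\le2\eta j\nu_{j-1}\le\nu_j/12.$$

Tameness now gives $\|u_j\|\le2\nu_j$. Induction proves the first claim.

Next apply (12) with $x=\bar{\mathbf M}^{J-1-i}a$ at step $i$. After shifting the index, we obtain

$$|\langle a,u_J-\mathbf Wu_0\rangle|\le4\eta\sum_{i=1}^J\frac{\nu_i}{\sqrt m}\|\bar{\mathbf M}^{J-i}a\|.$$

For every eigenvalue $\tau\ge0$ of $\bar{\mathbf M}$, we have $\nu_i\tau^{J-i}/\sqrt m=(m^{-1/2})^{i/J}(\tau^J)^{1-i/J}\le\tau^J+m^{-1/2}$. Each summand is therefore at most $\|\mathbf Wa\|+\|a\|/\sqrt m$. ∎

#### B.1.5. Progress in one phase

A superscript $+$ denotes the state at the end of the phase.

**Lemma 6.** *If $\lambda\ge\lambda_*$, then w.h.p. $\mathrm{Tr}\,(\mathbf M^+)^{2J+1}\le\frac34\mathrm{Tr}\,\mathbf M^{2J+1}$.*

*Proof.* Let $\Pi_{\rm hi}$ project onto the eigenvectors of $\mathbf W$ with eigenvalue above $16/\sqrt r$, and let $\Pi_{\rm lo}=I-\Pi_{\rm hi}$. Since $\|\mathbf W\|_F=1$, the rank of $\Pi_{\rm hi}$ is at most $r/256$. Subscripts on $\mathbf W$ and $\mathbf G$ denote left multiplication by these projectors. The matrices $\mathbf G_{\rm hi}$ and $\mathbf G_{\rm lo}$ are independent. As $r\le m$,

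$$\|\bar{\mathbf M}^i\Pi_{\rm lo}\|\le(16/\sqrt r)^{i/J}\le16\nu_i/\sqrt r. \tag{13}$$

By (T2), w.h.p. $\|\bar{\mathbf M}^i\mathbf G\|\le3\sqrt r\,\nu_i$ and $\|\bar{\mathbf M}^i\mathbf G_{\rm lo}\|\le33\nu_i$ for all $0\le i\le J$.

*Step 1: the new subspace captures the high eigenvectors.* Fix an orthonormal eigenbasis of the high eigenspace, and let $y$ be a member with $\mathbf Wy=\tau y$. Let $h$ be the least-norm solution of $\mathbf G_{\rm hi}h=y/\tau$. By (T2), $\|h\|\le2/(\tau\sqrt r)\le1/8$.

The vector $h$ is independent of $\mathbf G_{\rm lo}$. Hence (T1), (13) and $r\ge\kappa\Lambda$ give

$$\|\bar{\mathbf M}^i\mathbf G_{\rm lo}h\|\le2\|h\|\nu_i\le\nu_i/4.$$

Also $\|\bar{\mathbf M}^iy/\tau\|=\tau^{-(1-i/J)}\le\nu_i$. So $\mathbf Gh/2$ is tame and $\|\mathbf W\mathbf Gh-y\|\le1/4$. Lemma 5 yields

$$\|(I-\Pi^+)y\|\le\|\mathbf Uh-y\|\le\tfrac16+\tfrac14<\tfrac12. \tag{14}$$

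*Step 2: the new cells are narrow in the low directions.* Fix a difference $a=a_j-a_k$. Whenever Lemma 5 applies, $\mathbf Uh\in\mathcal V^+$ has norm at most $2$, so

$$\langle\mathbf Wa,\mathbf Gh\rangle\le2\|\Pi^+a\|+\tfrac1{12}\big(\|\mathbf Wa\|+\|a\|/\sqrt m\big). \tag{15}$$

First choose $h$ of length $1/(3\sqrt r)$ in the direction of $\mathbf G^\top\mathbf Wa$. Then $\mathbf Gh$ is tame. W.h.p. $\|\mathbf G^\top\mathbf Wa\|\ge\frac12\sqrt r\|\mathbf Wa\|$, so the left side of (15) is at least $\|\mathbf Wa\|/6$. Hence

$$\|\mathbf Wa\|\le24\|\Pi^+a\|+\|a\|/\sqrt m.$$

Next choose $h$ of length $1/33$ in the direction of the projection of $\mathbf G_{\rm lo}^\top\mathbf W_{\rm lo}a$ onto $\ker\mathbf G_{\rm hi}$. Then $\mathbf Gh=\mathbf G_{\rm lo}h$ is tame. The kernel has dimension at least $255r/256$ and is independent of $\mathbf G_{\rm lo}$. W.h.p. the left side of (15) is therefore at least $\sqrt r\|\mathbf W_{\rm lo}a\|/66$.

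Together, these bounds give $\sqrt r\|\mathbf W_{\rm lo}a\|\lesssim\|\Pi^+a\|+\|a\|/\sqrt m$ for all pairs $j,k$. Within a new cell, (11) then implies $\|\mathbf W_{\rm lo}a\|^2\lesssim D^2/r$. By the choice of $\lambda_*$,

$$\|(I-\mathbf P^+)\mathbf A\mathbf W_{\rm lo}\|_F^2\le\lambda/8. \tag{16}$$

*Step 3: the potential decreases.* Put $\Psi=\mathrm{Tr}\,\bar{\mathbf M}^{2J+1}$, $\Psi_{\rm hi}=\mathrm{Tr}(\Pi_{\rm hi}\bar{\mathbf M}^{2J+1})$ and $\Psi^+=\mathrm{Tr}\,(\mathbf M^+/\lambda)^{2J+1}$. The power mean inequality gives $\Psi\ge m^{-1/(2J)}\ge1/2$.

We have $\mathbf B^+=(I-\mathbf P^+)\mathbf B(I-\Pi^+)$. Omitting either projector can only increase the singular values. We also use Jensen's inequality $\langle x,\bar{\mathbf M}x\rangle^n\le\langle x,\bar{\mathbf M}^nx\rangle$ for unit vectors $x$.

First omit $I-\mathbf P^+$. Applying Jensen's inequality in an eigenbasis of the compression of $\bar{\mathbf M}$ to $(\mathcal V^+)^\perp$, and then (14), gives

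$$\Psi^+\le\mathrm{Tr}\big((I-\Pi^+)\bar{\mathbf M}^{2J+1}\big)\le\Psi-\tfrac34\Psi_{\rm hi}.$$

Now omit $I-\Pi^+$ instead, and let $\mathbf M'=\mathbf B^\top(I-\mathbf P^+)\mathbf B/\lambda\preceq\bar{\mathbf M}$. Jensen's inequality in an eigenbasis of $\mathbf M'$ gives $\mathrm{Tr}\,(\mathbf M')^{2J+1}\le\mathrm{Tr}(\mathbf W^2\mathbf M')$. Since $\Pi\mathbf W_{\rm lo}=0$, (16) implies

$$\Psi^+\le\mathrm{Tr}(\mathbf W_{\rm hi}^2\mathbf M')+\mathrm{Tr}(\mathbf W_{\rm lo}^2\mathbf M')\le\Psi_{\rm hi}+\tfrac18\le\Psi_{\rm hi}+\tfrac14\Psi.$$

Use the first bound if $\Psi_{\rm hi}\ge\Psi/2$, and the second otherwise. ∎

#### B.1.6. Exact recovery and the number of rounds

Initially, (11) gives $\mathrm{Tr}\,\mathbf M\le Cm\le C^2$, so $\mathrm{Tr}\,\mathbf M^{2J+1}\le2^{J(4J+2)}$. This potential is at least $1/2$ whenever $\lambda\ge\lambda_*$, and $\lambda$ never increases. Since $(3/4)^N2^{J(4J+2)}<1/2$, Lemma 6 shows that every run ends with $\|\mathbf B\|^2\le\lambda_*$.

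Fix $j\ne k$ and put $a=a_j-a_k$. Call a SPLIT *bad* for this pair if the points $\{y_c:c\in\mathcal S_j^*\cup\mathcal S_k^*\}$ have diameter at most $6\varepsilon$ and the random partition cuts them. By (T4) and the choice of $D$, each SPLIT is bad with conditional probability at most $1/(2(N+1))$. Except with probability $K^22^{-4\Lambda}\le\delta/4$, every pair therefore has a run with no bad SPLIT.

Suppose such a run ends with $\|\Pi a\|\le4\varepsilon$. Since $\mathcal V$ only grows, this inequality held at every SPLIT. Hence $\mathcal S_j^*\cup\mathcal S_k^*$ lies in one final cell. The vector

$$w=\mathbf 1_{\mathcal S_j^*}/|\mathcal S_j^*|-\mathbf 1_{\mathcal S_k^*}/|\mathcal S_k^*|$$

then satisfies $\mathbf Pw=0$ and $\mathbf B^\top w=(I-\Pi)a$. Consequently,

$$s\le\|a\|^2\le16\varepsilon^2+\frac{2\lambda_*}{\rho C}. \tag{17}$$

Choose the least $R$ for which $s$ exceeds the right side of (17). The sum of the output subspaces then separates every pair of centers by more than $4\varepsilon$. By Lemma 3, Line 2 of Algorithm 1 returns the true partition. The total failure probability is at most $\delta/2$.

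All queried subspaces have dimension $\tilde{\mathcal O}(\ell)$. There are $\tilde{\mathcal O}(1)$ queries: for denoiser (i) because $\dim\mathcal V=\tilde{\mathcal O}(1)$ when $r=r_0$, and for denoiser (ii) because $\ell\le\rho^2C$. Thus (9) and (17) give

$$T_{\rm cl}=\tilde{\mathcal O}(R)=\tilde{\mathcal O}\left(1+\frac{\sigma^2+v^2/m}{b\Delta_g^2}\Big(1+\frac1{\rho r}+\frac m{\rho\sqrt{C\ell}}\Big)\right).$$

Our choice of $m$ ensures $v^2/m\lesssim\sigma^2+v^2/\sqrt{C\ell}$ and $m\sigma^2=\tilde{\mathcal O}(v^2)$. Substituting $r=p$ and $r=r_0$ gives the two claims in (b).

Finally, if $C<r_0$, then $m=r_0$. Skip Algorithm 2, take $\mathcal V=\mathbb R^m$, and use denoiser (i). It suffices that $s>16\varepsilon^2$, which costs $\tilde{\mathcal O}(1+v^2/(b\Delta_g^2))$ rounds. This is within (6) because $\sqrt{C\ell}\le r_0$. ∎

### B.2. Proofs of Theorem 1 and Proposition 1

Condition on a burn-in that returns the true partition. Later minibatches are independent of it. For $\gamma\le2/(\mu+L)$, the map $\theta\mapsto\theta-\gamma\nabla F_k(\theta)$ fixes $\theta_k^*$ and is $(1-\gamma\mu)$-Lipschitz (Nesterov, 2004). At $\gamma=2/(\mu+L)$, this is the factor in (7).

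Given the past, (T1) bounds the averaged noise of cluster $k$ by $(v+\sigma\sqrt{2\log(2/\delta)})/\sqrt{bC\rho}$, with probability at least $1-\delta/2$. The triangle inequality and Lemma 1 prove Theorem 1.

For Proposition 1, let $E_j$ be the mean squared error after $j$ model updates, and put $j_0=2L/\mu$. The noise is conditionally centered, with second moment at most $v^2/(bC\rho)$. Hence

$$(j+j_0)^2E_{j+1}\le(j+j_0-2)^2E_j+\frac{4v^2}{\mu^2bC\rho}.$$

Bound $(j+j_0-2)^2$ by $(j+j_0-1)^2$ and sum over $j<n$. ∎

### B.3. Proof of Theorem 2

**Instances.** Let $d_0=\lfloor v^2/\sigma^2\rfloor$ and $s_0=b\Delta_g^2/\sigma^2$. Use the loss $\frac\mu2\|\theta\|^2+\langle x,\theta\rangle$. In cluster $k$, the sample $x$ is supported on the first $d_0$ coordinates, where it has law $\mathcal N(\sigma a_k/\sqrt b,\sigma^2I)$. Assumptions 2 and 4 hold. Assumption 3 holds at every model if $\|a_j-a_k\|^2\ge s_0$ for all $j\ne k$.

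The CU knows $\mu\theta$, so a reply is equivalent to

$$y=\mathbf U^\top a_{z_c}+\mathcal N(0,I),$$

where $\mathbf U$ has at most $\min\{\ell,d_0\}$ orthonormal columns. In particular, messages longer than $d_0$ do not help. At any time, let $\mathbf Q_c$ be the sum of $\mathbf U\mathbf U^\top$ over the replies of client $c$ so far. Then

$$\mathbf Q_c\preceq TI,\qquad\mathrm{Tr}\,\mathbf Q_c\le T\ell. \tag{18}$$

We bound average errors under priors, so we may assume the protocol is deterministic.

**The prior.** Except in Step 2, draw $\xi_1,\dots,\xi_{\lfloor K/2\rfloor}$ independently from $\mathcal N(0,\alpha^2I_{d_0})$, where

$$\alpha^2=2s_0/d_0\le4b\Delta_g^2/v^2.$$

The centers are the vectors $\pm\xi_j$, together with $0$ if $K$ is odd. The labels are independent and uniform. By the conditions on $C$ and $d_0$, chi-square and Chernoff bounds show that Assumptions 1 and 3 hold with probability at least $0.98$.

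On this event, the true partition and the labels $z_2,\dots,z_C$ determine $z_1$. A successful protocol therefore yields an estimate of $z_1$, given the other labels, with error at most $0.12$.

With probability at least $2/3$, client 1 has center $\pm\xi_j$ for some $j$. Reveal $j$ and the other labels, and consider the two transcript laws corresponding to the sign. By Pinsker's and Jensen's inequalities,

$$\text{if their average KL divergence is at most }\tfrac12,\text{ then the error is at least }\tfrac23\cdot\tfrac14=\tfrac16. \tag{19}$$

This remains true if some or all centers are also revealed.

**Step 1: known centers.** Reveal all centers. The average divergence is $2\mathbb E[\xi_j^\top\mathbf Q_1\xi_j]\le2T\alpha^2d_0=4Ts_0$. By (19), $b\Delta_g^2T\gtrsim\sigma^2$.

For a non-adaptive protocol, $\mathbf Q_1$ is independent of $\xi_j$. The average divergence is then at most $2\alpha^2T\ell$, which gives $b\Delta_g^2T\gtrsim v^2/\ell$.

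**Step 2: many directions.** Let $k_0=\min\{K,d_0\}\ge2$. Choose $a_1,\dots,a_{k_0}$ orthogonal with squared norm $s_0$. Place any remaining centers far from these and from each other. Assign clients $2,\dots,C$ evenly, and draw $z_1$ uniformly from $[k_0]$.

Let $\mathbb P_k$ be the transcript law when $z_1=k$, and let $\mathbb P_\circ$ be the law when client 1 has center $0$. By (18), $\sum_k\mathrm{KL}(\mathbb P_\circ\|\mathbb P_k)\le s_0T\ell/2$. The probability of identifying $z_1$ is thus at most $1/k_0+\sqrt{s_0T\ell/(4k_0)}$. Hence

$$b\Delta_g^2T\gtrsim\min\{K\sigma^2,v^2\}/\ell.$$

**Step 3: one unknown center.** Return to the prior, and reveal every center except $\pm\xi$, where $\xi=\xi_j$. Let $n$ be the number of clients with these two centers, including client 1. Flip the replies of the others so that they all measure $+\xi$.

At a fixed time, let $h_1=\sum\mathbf Uy$ over the replies of client 1, and let $h_2$ be the same sum over the other $n-1$ clients. Put $\Gamma=(\alpha^{-2}I+\sum_c\mathbf Q_c)^{-1}$, summing over these $n$ clients. Under the sign $\pm$, the posterior of $\xi$ is $\mathcal N(\Gamma(h_2\pm h_1),\Gamma)$.

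The two conditional laws of the next reply are Gaussian with a common covariance $\succeq I$. Their means differ by $2\mathbf U^\top\Gamma h_2$ for client 1, and by $2\mathbf U^\top\Gamma h_1$ for the other $n-1$ clients. The reply therefore contributes at most $2\|\Gamma h_2\|^2$ or $2\|\Gamma h_1\|^2$ to the divergence. Replies from other clusters contribute nothing.

Put $\omega=\alpha^4T^2n\ell$ and suppose $\omega\le1$, so that $\alpha^2T\le1$. Take expectations under the sign $+$. The posterior mean $\hat\xi=\Gamma(h_1+h_2)$ satisfies

$$\mathbb E\|\hat\xi\|^2=\mathbb E\,\mathrm{Tr}(\alpha^2I-\Gamma)\le\alpha^4nT\ell.$$

By (18),

$$\mathbb E\|\mathbf Q_1\xi\|^2=\mathbb E\|\mathbf Q_1\hat\xi\|^2+\mathbb E\,\mathrm{Tr}(\mathbf Q_1\Gamma\mathbf Q_1)\le\omega T+\alpha^2T^2\ell\le2T\ell.$$

The vector $h_1-\mathbf Q_1\xi$ is a martingale with second moment at most $T\ell$. Hence $\mathbb E\|h_1\|^2\le6T\ell$. Using $\Gamma h_2=\hat\xi-\Gamma h_1$, we get

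$$\mathbb E\|\Gamma h_1\|^2\le6\alpha^4T\ell,\qquad\mathbb E\|\Gamma h_2\|^2\le14\alpha^4nT\ell.$$

The chain rule bounds the divergence by $28\omega+12\omega=40\omega$. The total variation distance is then at most $\sqrt{20\omega}$, a bound that holds trivially when $\omega>1$.

Since $\mathbb En\le3C/K$, the average distance is at most $\sqrt{60\alpha^4T^2C\ell/K}$. As in (19), it must exceed $1/2$. Thus

$$b\Delta_g^2T\gtrsim v^2\sqrt{K/(C\ell)}.$$

**Step 4: unknown centers and unknown labels.** Suppose, for a contradiction, that

$$\alpha^2T\le\min\left\{\frac1{128\ell'},\ \frac K{64\sqrt{C\ell'}}\right\}. \tag{20}$$

Put $q=32\alpha^2T\ell'$. Then $q\le1/4$ and $4Cq^2/K^2\le\ell'$. Given the centers, halt the protocol just before any reply that would make $\xi_j^\top\mathbf Q_c\xi_j>q$ for some $j$ and $c$.

In the halted experiment, with all centers revealed, the divergence in (19) is at most $2q\le1/2$. It suffices to show that halting has probability at most $0.01$, because the original error is then at least $1/6-0.01>0.12$.

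Fix $j$, and let $\mathcal E_j$ be the event that the protocol halts with $j$ among the offending indices. For fixed centers, let $\mathbb P$ be the law of the halted transcript, averaged over the labels. Let $\mathbb P'$ be its law when replies are generated with $\xi_j$ replaced by $0$, while the halting rule is unchanged.

*The event is rare under $\mathbb P'$.* Without halting, this modified experiment does not depend on $\xi_j$. For any $\mathbf Q$ satisfying (18) and independent of $\xi_j$,

$$\mathbb E_{\xi_j}\exp\Big(\frac{\xi_j^\top\mathbf Q\xi_j}{4\alpha^2T}\Big)=\det\Big(I-\frac{\mathbf Q}{2T}\Big)^{-1/2}\le e^{\ell/2}.$$

Apply this to the final matrix $\mathbf Q_c$ of each client. Markov's inequality and a union bound give

$$\mathbb E_\xi\,\mathbb P'(\mathcal E_j)\le Ce^{\ell/2-8\ell'}\le e^{-7\ell'}. \tag{21}$$

*Change of measure.* Fix the centers, and let $\mathbb P_0$ be the law under which all replies are pure noise. Define

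$$\mathcal L_c(a)=\exp\Big(\sum\langle\mathbf Uy,a\rangle-\tfrac12a^\top\mathbf Q_ca\Big),$$

where the sum runs over the replies of client $c$. The labels are independent, so $d\mathbb P/d\mathbb P_0=\prod_cg_c$ with $g_c=\frac1K\sum_k\mathcal L_c(a_k)$. Likewise $d\mathbb P'/d\mathbb P_0=\prod_cg_c'$, where $g_c'$ has $\xi_j$ replaced by $0$.

Write $\mathcal L_\pm=\mathcal L_c(\pm\xi_j)$ and $\psi_c=(\mathcal L_++\mathcal L_-)/2$. Then

$$g_c-g_c'=\tfrac2K(\psi_c-1),\qquad g_c'\ge e^{-q/2}.$$

The inequality holds because $\mathcal L_c(\xi_i)+\mathcal L_c(-\xi_i)\ge2e^{-q/2}$ for every $i$, up to the halting time.

Let $\tau_c=q-\xi_j^\top\mathbf Q_c\xi_j\ge0$ and

$$V_c=\tfrac14e^{\tau_c}(\mathcal L_+^2+\mathcal L_-^2)+\tfrac12e^{-q}-2\psi_c+1.$$

Under $\mathbb P_0$, both $\mathcal L_\pm$ and $e^{\tau_c}\mathcal L_\pm^2=e^q\mathcal L_c(\pm2\xi_j)$ are martingales. So $V_c$ is a martingale with initial value $\cosh q-1$. Since $\mathcal L_+\mathcal L_-=e^{\tau_c-q}$,

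$$V_c-(\psi_c-1)^2\ge\tfrac12\mathcal L_+\mathcal L_-\big(e^{\tau_c}+e^{-\tau_c}-2\big)\ge0.$$

It follows that

$$\frac{g_c^2}{g_c'}=2g_c-g_c'+\frac{(g_c-g_c')^2}{g_c'}\le Y_c:=2g_c-g_c'+\frac{4e^{q/2}}{K^2}V_c.$$

Each $Y_c$ is a nonnegative $\mathbb P_0$-martingale with initial value at most $1+4q^2/K^2$. A reply changes only one $Y_c$, so their product is also a martingale, however the sketches are chosen. Therefore

$$\mathbb E_{\mathbb P'}\Big(\frac{d\mathbb P}{d\mathbb P'}\Big)^2=\mathbb E_0\prod_c\frac{g_c^2}{g_c'}\le e^{4Cq^2/K^2}\le e^{\ell'}.$$

By Cauchy–Schwarz and (21), $\mathbb E_\xi\,\mathbb P(\mathcal E_j)\le e^{-3\ell'}$. Summing over $j$ bounds the halting probability by $Ke^{-3\ell'}\le e^{-3}C^{-2}\le0.01$. Thus (20) is false, and

$$b\Delta_g^2T\gtrsim v^2\min\big\{1/\ell',\ K/\sqrt{C\ell'}\big\}.$$

Adding the bounds of Steps 1–4 and using $\min\{x,y+z\}\le\min\{x,y\}+\min\{x,z\}$ proves (8). ∎
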